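# Powell's Conditions Do Not Guarantee the Convergence of Reduced Hessian Methods

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Powell's global convergence theorem for the BFGS method with Wolfe line searches uses two properties of the correction pairs: $y_k^Ts_k>0$, and $\|y_k\|^2/y_k^Ts_k$ is bounded. Byrd and Nocedal obtained a counterpart for reduced Hessian successive quadratic programming by also assuming that the curvature $y_k^Ts_k/\|s_k\|^2$ stays away from zero. We show that Powell's two conditions are insufficient when the constraints are nonlinear. On a quartic problem in four variables, for an open set of starting points and ill-conditioned initial matrices, both conditions hold and the iterates stay away from feasibility and from stationarity. This happens for the $\ell_1$ and Fletcher merit functions, with backtracking, Wolfe or exact line searches on $(0,1]$.

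We also determine what must be added. Under standard boundedness and rank assumptions, with backtracking and arbitrary orthonormal null space bases, a nonincreasing lower bound on the curvature restores Powell's conclusion if and only if it is not summable. Finally, when the objective is small relative to the penalty weight, Powell's damped update can fail in a way that is stable under perturbation of the objective. For every smooth null space basis function, and suitable initial data, the damped method with the $\ell_1$ function fails to minimize some linear function on the unit sphere of $\mathbf R^3$.

**Key words.** constrained optimization, reduced Hessian methods, BFGS update, damped update, global convergence, counterexample

**AMS subject classification.** 65K05, 90C30, 90C53, 90C55

## 1. Introduction.

Reduced Hessian methods apply successive quadratic programming (SQP) to the problem

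$$\min_{x\in\mathbf R^n} f(x)\quad\text{subject to}\quad c(x)=0, \tag{1.1}$$

with $f:\mathbf R^n\to\mathbf R$ and $c:\mathbf R^n\to\mathbf R^{n-p}$ smooth, while storing only a $p\times p$ quasi-Newton matrix $B_k$. We ask when these methods converge if $B_k$ is generated by the BFGS formula from an arbitrary positive definite $B_1$.

The model for such results is the theorem of Powell (1976) on unconstrained minimization. Let $s_k$ be the step and $y_k$ the change in the gradient. If $f$ is bounded below, the steplengths satisfy the Wolfe conditions, and

$$y_k^Ts_k>0,\qquad \frac{\|y_k\|^2}{y_k^Ts_k}\le M \tag{1.2}$$

for all $k$, then $\liminf\|\nabla f(x_k)\|=0$. We call (1.2) *Powell's conditions*. Under the Wolfe conditions they hold for every convex function with a Lipschitz gradient, and they put no lower bound on the curvature. Rates of convergence in that setting are given by Ding, Jin, Yang and Zhou (2026).

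Byrd and Nocedal (1991) set out to carry Powell's theory over to reduced Hessian methods, using the correction pairs of Coleman and Conn (1984) and the technique of Byrd and Nocedal (1989). Their global theorems need a third condition,

$$\frac{y_k^Ts_k}{\|s_k\|^2}\ge m>0. \tag{1.3}$$

Uniform curvature is also assumed in the global analyses of Biegler, Nocedal and Schmid (1995) and Xie and Byrd (1999), and in the complexity results of Jin and Yu (2027) for linear constraints. Other authors change the method, either by modifying the pairs, as Li and Fukushima (2001) do for unconstrained problems, or by searching along a piecewise linear path, as in Gilbert (1997). In practice positive definiteness is often maintained by the damping rule of Powell (1978), which does not enforce (1.3).

One might suspect that (1.3) is the price of using a backtracking line search, and that a better search would make it unnecessary. We show that this is false. Our results are as follows.

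1. Powell's conditions do not imply convergence, even with Wolfe or exact line searches on the merit function. The problem of making two unit vectors in the plane parallel is a counterexample, for an open set of initial data that includes points arbitrarily close to the solutions. The reduced Hessian is positive semidefinite along the run, and the null space basis changes as little as possible (Theorem 4.4).

2. If (1.2) holds, then under the usual assumptions on the problem and the weights, the constant in (1.3) may be replaced by any nonincreasing sequence with a divergent sum (Corollary 3.2). When arbitrary orthonormal bases are allowed, as they are by Byrd and Nocedal, no summable sequence will do (Theorem 4.5).

3. For objectives that are small relative to the $\ell_1$ weight, the damped method can converge to a nonstationary point for an open set of objectives and initial data (Theorem 5.2). This occurs for a quadratic on the sphere in $\mathbf R^3$, with the usual Householder basis and $B_1=I$. No other smooth basis function avoids it for all linear objectives and initial matrices.

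The BFGS method is known to fail on some nonconvex functions (Dai (2002), Mascarenhas (2004), Diao (2026)) and some nonsmooth convex ones (Xie (2026)). By Powell's theorem those examples violate (1.2). Wächter and Biegler (2000) and Byrd, Marazzi and Nocedal (2004) study Newton-type iterations that stall at nonstationary points, and Powell (1985) observed that the damped update can produce very ill-conditioned matrices. We know of no earlier example in which a reduced Hessian method fails although (1.2) holds and the constraint gradients are uniformly independent.

Two effects combine in our examples. The curvature of the constraints ends the line search before the slope of the Lagrangian has changed appreciably. At the same time the reduced gradient turns in a way that $y_k$ does not record, until it is almost orthogonal to the search direction. A related mismatch is excluded in Riemannian quasi-Newton methods by the locking condition of Huang, Gallivan and Absil (2015).

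Section 2 states the algorithm, and Section 3 contains the convergence theorem. The counterexamples under Powell's conditions are in Section 4, and the damped update is treated in Section 5.

**Notation.** We write $g=\nabla f$, and $A$ for the matrix whose columns are the constraint gradients. The Lagrangian is $L(x,\lambda)=f(x)+\lambda^Tc(x)$, and $\lambda(x)=-(A^TA)^{-1}A^Tg$ is the least squares multiplier. The columns of $Z_k$ are an orthonormal basis of the null space of $A_k^T$, and $r_k=Z_k^Tg_k$ is the reduced gradient. Unmarked norms are Euclidean. Numbered items of Byrd and Nocedal (1991) refer to the 1988 report.

## 2. The Algorithm and its Line Search

We use the two merit functions of Byrd and Nocedal, each with a threshold $\bar\mu_k$ for its weight. The $\ell_1$ function is

$$\varphi(x)=f(x)+\mu\|c(x)\|_1,\qquad \bar\mu_k=\|\lambda(x_k)\|_\infty, \tag{2.1}$$

and the Fletcher function is

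$$\varphi(x)=f(x)+\lambda(x)^Tc(x)+\tfrac12\mu\|c(x)\|^2,\qquad \bar\mu_k=\frac{c_k^T\lambda'(x_k)d_k+\frac12 g_k^Th_k}{\|c_k\|^2}. \tag{2.2}$$

In (2.2) the weight is left unchanged if $c_k=0$.

**Algorithm 2.1**

Choose $\eta\in(0,\frac12)$, $0<\tau<\tau'<1$, $\rho>0$, $\mu_0>0$, a point $x_1$ and a symmetric positive definite matrix $B_1$. For $k=1,2,\dots$ do the following.

(1) Choose $Z_k$ and set $d_k=h_k+v_k$, where
$$h_k=-Z_kB_k^{-1}r_k,\qquad v_k=-A_k(A_k^TA_k)^{-1}c_k.$$

(2) Set $\mu_k=\mu_{k-1}$ if $\mu_{k-1}\ge\bar\mu_k+\rho$, and $\mu_k=\bar\mu_k+2\rho$ otherwise. Let $-\pi_k$ be the directional derivative of $\varphi$, with weight $\mu_k$, at $x_k$ along $d_k$.

(3) Starting from $\alpha_k=1$, multiply $\alpha_k$ by factors in $[\tau,\tau']$ until
$$\varphi(x_k+\alpha_kd_k)\le\varphi(x_k)-\eta\alpha_k\pi_k. \tag{2.3}$$
Set $x_{k+1}=x_k+\alpha_kd_k$.

(4) With $\lambda_k=\lambda(x_k)$, set
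$$s_k=\alpha_kZ_k^Th_k,\qquad y_k=Z_k^T[\nabla_xL(x_k+\alpha_kh_k,\lambda_k)-\nabla_xL(x_k,\lambda_k)].$$
If $s_k=0$ let $B_{k+1}=B_k$. Otherwise let
$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}. \tag{2.4}$$

In the *damped* version, whenever $y_k^Ts_k<0.2\,s_k^TB_ks_k$ the vector $y_k$ in (2.4) is replaced by

$$\hat y_k=\theta_ky_k+(1-\theta_k)B_ks_k,\qquad \theta_k=\frac{0.8\,s_k^TB_ks_k}{s_k^TB_ks_k-y_k^Ts_k}. \tag{2.5}$$

The weights are at least $\mu_0$. Each change raises the weight by at least $\rho$, so bounded weights are eventually constant. Direct differentiation, as in (2.26) and (2.29) of Byrd and Nocedal (1991), gives

$$\pi_k\ge r_k^TB_k^{-1}r_k+\rho\|c_k\|_1\qquad\text{and}\qquad \pi_k\ge\tfrac12r_k^TB_k^{-1}r_k+\rho\|c_k\|^2 \tag{2.6}$$

for (2.1) and (2.2), respectively.

Our negative results allow other line searches in step (3). By *local bounds* at $x_k$ we mean a radius $R>0$, a bound on $\mu_k$, and bounds on $f$, $c$, their first three derivatives and $(A^TA)^{-1}$ over the ball of radius $R$ about $x_k$.

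**Definition 2.1** *A line search is admissible if it returns $\alpha_k\in(0,1]$ with $\varphi(x_k+\alpha_kd_k)\le\varphi(x_k)$ and*

$$\alpha_k\ge\varsigma\min\{1,\ \pi_k/\|d_k\|^2\}, \tag{2.7}$$

*where $\varsigma>0$ depends only on the parameters of the search and on the local bounds.*

**Lemma 2.1** *Backtracking is admissible. If no component of $c$ vanishes on $[x_k,x_k+d_k]$, then so are exact minimization of $\varphi$ over $\alpha\in(0,1]$ and any choice of $\alpha\in(0,1]$ that satisfies the Wolfe conditions for $\varphi$.*

**Proof:** The local bounds give a constant $K$ such that $\pi_k\le K\|d_k\|$ and
$$\varphi(x_k+\alpha d_k)\le\varphi(x_k)-\alpha\pi_k+K\alpha^2\|d_k\|^2$$
whenever $\alpha\le1$ and $\alpha\|d_k\|\le R$. A trial steplength that violates (2.3) therefore exceeds $\min\{R,1-\eta\}\pi_k/(K\|d_k\|^2)$, and (2.7) follows for backtracking.

In the other cases $\varphi$ is smooth on the segment. Either $\alpha_k=1$, or the slope has risen by a fixed fraction of $\pi_k$. The slope changes by $O(\alpha\|d_k\|^2)$ while $\alpha\|d_k\|\le R$, so (2.7) holds again. □

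## 3. Global Convergence with Vanishing Curvature

We begin with the positive result, which indicates how fast the curvature must decay in any counterexample.

**Assumptions 3.1** The same local bounds hold at every iterate, and $y_k^Ts_k>0$ whenever $s_k\ne0$.

For the $\ell_1$ function the bound on the weights follows from the other bounds. For the Fletcher function it is an assumption, as it is in Byrd and Nocedal (1991). We use balls about the iterates where they use one convex set.

Define

$$m_k=\frac{y_k^Ts_k}{\|s_k\|^2},\quad M_k=\frac{\|y_k\|^2}{y_k^Ts_k},\quad q_k=\frac{s_k^TB_ks_k}{\|s_k\|^2},\quad b_k=\frac{\|B_ks_k\|^2}{s_k^TB_ks_k}, \tag{3.1}$$

and set all four equal to 1 if $s_k=0$. By the Cauchy–Schwarz inequality, $m_k\le M_k$ and $q_k\le b_k$. Let

$$\overline M_k=\frac1k\sum_{j=1}^kM_j,\qquad \gamma_k=\frac{(m_1m_2\cdots m_k)^{1/k}}{(1+\overline M_k)^2},\qquad E_k=\|r_k\|^2+\|c_k\|^2 .$$

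The next proof uses the trace and determinant relations of Powell (1976). Instead of counting good iterations, we sum over all of them by means of Carleman's inequality,

$$\sum_{j=1}^k(\omega_1\cdots\omega_j)^{1/j}\le \mathrm e\sum_{j=1}^k\omega_j\qquad(\omega_j\ge0); \tag{3.2}$$

see Hardy, Littlewood and Pólya (1952).

**Theorem 3.1** *Let Algorithm 2.1 be run with backtracking, either merit function and any orthonormal bases $Z_k$, and let Assumptions 3.1 hold. The vectors $y_k$ used in (2.4) may otherwise be arbitrary. Then there is a constant $C$ such that, for all $k$,*

$$\min_{j\le k}E_j\le\frac{C}{\gamma_1+\dots+\gamma_k}. \tag{3.3}$$

*If $\sum\gamma_k=\infty$, then $\liminf E_k=0$.*

**Proof:** The symbols $\beta_i$ denote positive constants. Let $a_k=r_k^TB_k^{-1}r_k$. Since $B_ks_k=-\alpha_kr_k$, we have $\|h_k\|^2=a_k/q_k$ and $\|r_k\|^2=a_kb_k$. By (2.6) and the bound on $c_k$,
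$$\pi_k\ge\beta_1(a_k+\|c_k\|^2)\ge\frac{\beta_1E_k}{1+b_k}.$$
Also $\|v_k\|=O(\|c_k\|)$, so $\|d_k\|^2\le\beta_2(1+1/q_k)\pi_k$. Then (2.7) gives
$$\alpha_k\ge\frac{\beta_3q_k}{1+q_k}\ge\frac{\beta_3q_k}{1+b_k}.$$
The weight is eventually constant and $\varphi$ is bounded below at the iterates, so (2.3) implies

$$\sum_{k=1}^\infty\omega_kE_k<\infty,\qquad\text{where }\ \omega_k=\frac{q_k}{(1+b_k)^2}. \tag{3.4}$$

The update satisfies
$$\operatorname{tr}B_{k+1}=\operatorname{tr}B_k-b_k+M_k,\qquad \det B_{k+1}=\frac{m_k}{q_k}\det B_k,$$
also when $s_k=0$. Hence $\sum_{j\le k}b_j$ and $\operatorname{tr}B_{k+1}$ are both at most $\operatorname{tr}B_1+k\overline M_k$. By the arithmetic-geometric mean inequality,

$$(\omega_1\cdots\omega_k)^{1/k}\ge\frac{(m_1\cdots m_k)^{1/k}}{(1+\operatorname{tr}B_1+\overline M_k)^2}\left[\frac{\det B_1}{(\operatorname{tr}B_1+k\overline M_k)^p}\right]^{1/k}.$$

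If $\overline M_k\le k^2$, the right side is at least $\beta_4\gamma_k$. Otherwise $\gamma_k\le1/\overline M_k<k^{-2}$. Using (3.2) and $\omega_1>0$, we obtain

$$\sum_{j\le k}\gamma_j\le2+\frac{\mathrm e}{\beta_4}\sum_{j\le k}\omega_j\le\beta_5\sum_{j\le k}\omega_j .$$

Both conclusions now follow from (3.4). □

**Corollary 3.2** *In the setting of Theorem 3.1, suppose that Powell's conditions hold and that $y_k^Ts_k\ge\underline m_k\|s_k\|^2$ for all large $k$. If $\{\underline m_k\}$ is positive and nonincreasing and $\sum\underline m_k=\infty$, then $\liminf(\|r_k\|+\|c_k\|)=0$.*

**Proof:** For some $\beta>0$ we have $m_j\ge\beta\underline m_j\ge\beta\underline m_k$ whenever $j\le k$. Since $\overline M_k$ is bounded, $\sum\gamma_k=\infty$. □

A constant $\underline m_k$ corresponds to Theorems 3.4 and 3.7 of Byrd and Nocedal (1991), and in that case (3.3) gives the rate $O(1/k)$.

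Theorem 3.1 also justifies a vanishing safeguard in the style of Li and Fukushima (2001). Suppose only that $\|y_k\|=O(\|s_k\|)$ and that the local bounds hold. Add to $y_k$ the smallest nonnegative multiple of $s_k$ that makes $m_k\ge k^{-1/3}$. Then $M_k=O(k^{1/3})$, so $\gamma_k$ is at least a constant multiple of $1/k$, and $\liminf E_k=0$ without any convexity.

## 4. Failure under Powell's Conditions

### 4.1 The Problem

Identify $\mathbf R^4$ with $\mathbf C^2$, write $x=(z_1,z_2)$, and consider

$$\min\ \tfrac12(\operatorname{Im}z_1\bar z_2)^2\quad\text{subject to}\quad c_j(x)=\tfrac12(|z_j|^2-1)=0,\quad j=1,2. \tag{4.1}$$

The objective is half the squared determinant of two vectors in the plane. In §4.1 and §4.2 we omit the iteration index, and subscripts denote components.

Let $R_j=|z_j|$, $P=R_1^2R_2^2$ and $\psi=\arg(z_1\bar z_2)$. Then $f=\frac12P\sin^2\psi$ and $\lambda_j(x)=-P\sin^2\psi/R_j^2$. We use the basis

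$$Z(x)=\big[\,(iz_1/R_1,\,0),\ \ (0,\,iz_2/R_2)\,\big]. \tag{4.2}$$

In the reduced space at $x$ we introduce linear coordinates $(u,t)$ by

$$s=(R_1t_1,R_2t_2),\qquad u=t_1-t_2,\qquad t=t_2 .$$

The point $x+Z(x)s$ has components $z_j(1+it_j)$. With $\Pi=t_1t_2=t(t+u)$, substitution gives

$$L(x+Z(x)s,\lambda(x))-L(x,\lambda(x))=G_1u(1+\Pi)+\tfrac12G_2u^2+\tfrac12G_3\Pi^2, \tag{4.3}$$

where
$$G_1=P\sin\psi\cos\psi,\qquad G_2=P\cos2\psi,\qquad G_3=P\sin^2\psi .$$

The reduced gradient is therefore the linear form $G_1u$. The reduced Hessian is the quadratic form $G_2u^2$, which is positive semidefinite wherever $|\psi|\le\pi/4$.

We regard $B$ as a quadratic form, and consider matrices that can be written as

$$B(u,t)=Su^2+T(u-\delta t)^2,\qquad S,T,\delta>0. \tag{4.4}$$

These form an open set, on which $(S,T,\delta)$ are smooth coordinates. For such a matrix the reduced step with steplength $\alpha$ is

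$$u=-\alpha G_1/S,\qquad t=u/\delta . \tag{4.5}$$

Thus $\delta$ measures how far the step is from being orthogonal to the reduced gradient. The trial point $x+\alpha d$ has components

$$z_j(a_j+it_j),\qquad a_j=1-\alpha c_j/R_j^2 . \tag{4.6}$$

The next identity returns an updated matrix to the form (4.4). It is proved by comparing the coefficients of $t^2$, $ut$ and $u^2$.

**Lemma 4.1** *Let $T,N,\delta_A>0$ and $\kappa=\delta_B/\delta_A<1$, and suppose that $T+N\kappa>0$. Then*
$$T(u-\delta_At)^2+N(u-\delta_Bt)^2=S^+u^2+T^+(u-\delta^+t)^2,$$
*where*

$$\delta^+=\delta_A\frac{T+N\kappa^2}{T+N\kappa},\qquad T^+=\frac{(T+N\kappa)^2}{T+N\kappa^2},\qquad S^+=\frac{TN(1-\kappa)^2}{T+N\kappa^2}. \tag{4.7}$$

If $0\le\kappa<1$, then $\delta^+\le\delta_A$ and $T^+\ge T+N\kappa$. In that case the update does nothing to improve the angle.

### 4.2 One Iteration

For a small $\epsilon>0$ let

$$X=\{x:\ \epsilon<c_1<2\epsilon,\ \ 3\epsilon<c_2<4\epsilon,\ \ \epsilon<\psi<2\epsilon\}.$$

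This open set approaches the solutions of (4.1) as $\epsilon\to0$. We call a pair $(x,B)$ *narrow* if

$$x\in X,\qquad \tfrac1{400}\le S\le2,\qquad T\ge1,\qquad 0<\delta\le\bar\delta .$$

The constants are chosen in the following order. We fix a merit function and an admissible line search, then a sufficiently small $\epsilon$, and finally a sufficiently small $\bar\delta\le\epsilon$. The positive constants $w_0$ and $\beta$ below, and those implied by $O(\cdot)$, may depend on $\epsilon$. They do not depend on $\bar\delta$ or on the narrow pair.

As long as all the pairs have been narrow, the weights have such a bound. This is clear for (2.1). For (2.2), note that $\lambda(x)$ is a smooth function of $(\psi,c)$, and that the derivatives of $\psi$ and $c$ along $d$ are $-G_1/S$ and $-c$. Hence $\bar\mu\le\|\lambda'(x)d\|/\|c\|=O(1)$. So the same local bounds, with $R=\frac12$, apply at all these iterations.

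We measure the length of the step by $w=G_1t^2/|u|$. By (4.5),

$$w=\frac{St^2}{\alpha},\qquad t=-\frac{w\delta}{G_1},\qquad u=-\frac{w\delta^2}{G_1},\qquad \alpha=\frac{Sw\delta^2}{G_1^2}. \tag{4.8}$$

**Lemma 4.2** *At a narrow pair, $c_1$ and $c_2$ are positive on $[x,x+d]$, and the accepted step satisfies*
$$w_0\le w\le(192+96/\mu_0)\,\epsilon .$$

**Proof:** Let $\alpha\in(0,1]$, and let $c_j(\alpha)$ and $\psi(\alpha)$ be the values at $x+\alpha d$. By (4.6),

$$c_j(\alpha)=(1-\alpha)c_j+\Delta_j,\qquad \Delta_j=\tfrac12R_j^2\big(t_j^2+(1-a_j)^2\big)\ge\tfrac12t^2, \tag{4.9}$$

which is positive. Moreover,
$$\psi(\alpha)-\psi=\arctan(t_1/a_1)-\arctan(t_2/a_2).$$
The two arguments have the same sign and have moduli in $[|t|,2|t|]$. The logarithm of their ratio is at most $\delta+\alpha$ in modulus. Since the derivative of $\arctan\xi$ with respect to $\log|\xi|$ is $\xi/(1+\xi^2)$,
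$$|\psi(\alpha)-\psi|\le(\delta+\alpha)\min\{2|t|,1/|t|\}.$$
As $\alpha=S\delta|t|/G_1$, we conclude that, uniformly in $\alpha$,

$$|\psi(\alpha)-\psi|=O(\delta)\qquad\text{and}\qquad|\psi(\alpha)-\psi|\le2|u|+O(\delta)t^2 . \tag{4.10}$$

In particular $0<\psi(\alpha)<3\epsilon$.

Where $c_1,c_2\ge0$, the merit functions (2.1) and (2.2) equal, respectively,
$$\tfrac12\sin^2\psi\,(1+2c_1)(1+2c_2)+\mu(c_1+c_2)\qquad\text{and}\qquad \tfrac12\sin^2\psi\,(1-4c_1c_2)+\tfrac12\mu(c_1^2+c_2^2).$$
We first change $\psi$ to $\psi(\alpha)$ with $c$ fixed. This lowers either function by at most $4\epsilon|\psi(\alpha)-\psi|$. We then change $c$ to $c(\alpha)$.

For the $\ell_1$ function, passing to $(1-\alpha)c$ lowers the value by at most $12\mu\epsilon\alpha$, and adding $\Delta$ raises it by at least $\mu t^2$. The Fletcher function is a convex quadratic in $c$, whose partial derivatives at $c$ lie in $[\mu\epsilon/2,4\mu\epsilon]$. Its change is therefore at least $\frac12\mu\epsilon t^2-24\mu\epsilon^2\alpha$. In both cases

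$$\varphi(x+\alpha d)-\varphi(x)\ge\Gamma(t^2-48\epsilon\alpha)-8\epsilon|u|-O(\delta)t^2$$

for some $\Gamma\ge\mu_0\epsilon/2$.

At the accepted step the left side is nonpositive. For small $\bar\delta$ this implies
$$t^2\le96\epsilon\alpha+32|u|/\mu_0 .$$
Multiplying by $S/\alpha=G_1/|u|$, and using $S\le2$ and $G_1\le3\epsilon$, gives the upper bound on $w$.

Finally, $\pi\ge\rho\epsilon^2$ by (2.6), and $\|d\|=O(1/\delta)$ by (4.5). Hence (2.7) bounds $\alpha/\delta^2$ away from zero, and the lower bound follows from (4.8). □

By Lemma 2.1 and the first assertion, backtracking, Wolfe and exact searches are all covered.

We will also need bases $Z_k=Z(x_k)Q_k$, with $Q_k$ a plane rotation. Running the algorithm with these is the same as running it with (4.2) and the matrices $Q_kB_kQ_k^T$, provided that after each update the quadratic form is composed with $Q_kQ_{k+1}^T$. We denote the counterclockwise angle of this rotation by $\vartheta$. The basis (4.2) corresponds to $\vartheta=0$.

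**Lemma 4.3** *Perform one iteration from a narrow pair, with $-w_0\delta/6\le\vartheta\le\delta$.*

(a) *We have $\delta^2/3\le y^Ts/\|s\|^2\le\delta^2$, $\ \|y\|^2/y^Ts\le3$, and $y^Ts\ge0.4\,s^TBs$.*

(b) *The quantities $\psi,c_1,c_2$ change by $O(\delta^2)$, and $\|x^+-x\|$ lies between two positive constant multiples of $\delta$.*

(c) *In the coordinates at $x^+$ the new matrix has the form (4.4), with $\frac1{400}\le S^+\le2$ and $T^+\ge1$. The number $\delta^+$ depends continuously on $\vartheta$, and*
$$\delta^+\le\delta-\beta\delta^2+\vartheta\quad\text{if }\vartheta\le0,\qquad\qquad \delta^+\ge\delta\quad\text{if }\vartheta=\delta .$$

**Proof:** Part (b) follows from Lemma 4.2 and (4.8)–(4.10).

Differentiating (4.3), we find that the components of $y$, as a linear form in $(u,t)$, are
$$y_u=G_1\Pi+G_1ut+G_2u+G_3\Pi t,\qquad y_t=(G_1u+G_3\Pi)(2t+u),$$
evaluated at the step. By (4.8), $\Pi/u=-(1+\delta)w/G_1$. Therefore

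$$\begin{aligned}
Y&\equiv\frac{y_u}{u}=G_2-(1+2\delta)w+(1+\delta)\delta w^2\frac{G_3}{G_1^2},\\
\zeta Y&\equiv-\frac{y_t}{\delta u}=(2+\delta)\,w\Big[1-(1+\delta)w\frac{G_3}{G_1^2}\Big].
\end{aligned}$$

As $\epsilon\to0$, both $G_2$ and $G_3/G_1^2$ tend to 1, and $w\to0$ by Lemma 4.2. For small $\epsilon$ we thus have

$$0.95\le Y\le1.05,\qquad w_0\le\zeta\le0.05 . \tag{4.11}$$

Now $y^Ts=Y(1-\zeta)u^2$, $\ s^TBs=Su^2$, and $2t^2\le\|s\|^2\le2.5\,t^2$. The last term of (2.4) is the quadratic form $N(u-\zeta\delta t)^2$ with $N=Y/(1-\zeta)$. Its trace in the variables $s$ is $\|y\|^2/y^Ts$, and is less than 3. This proves (a).

The second term of (2.4) removes exactly $Su^2$ from (4.4). So the updated form, in the coordinates at $x$, is

$$T(u-\delta t)^2+N(u-\zeta\delta t)^2 . \tag{4.12}$$

We next pass to the coordinates at $x^+$. Let $\chi_j=R_j^+/R_j$, so that $\chi_j^2=a_j^2+t_j^2=1+O(\delta^2)$. Since $t_1=(1+\delta)t_2$ at the step,
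$$\chi_1^2-\chi_2^2\ge a_1-a_2=\alpha(c_2-c_1)/P\ge\alpha\epsilon/2 .$$
By (4.8) and Lemma 4.2, the number $\nu=1-\chi_2/\chi_1$ satisfies $\nu\ge\beta\delta^2$ and $\nu=O(\delta^2)$. The old and new coordinates of a reduced vector are related by $t_j=\chi_jt_j^+$. Hence, for any $a$,
$$u-at=\chi_1\big(u^+-[a(1-\nu)-\nu]\,t^+\big).$$

We drop the superscripts and apply the rotation. For $|a|\le\delta$, it turns the form $u-at=s_1/R_1-(1+a)s_2/R_2$ into $(1+O(\delta))(u-a't)$, where
$$1+a'=\frac{1+a+(R_2/R_1)\tan\vartheta}{1-(1+a)(R_1/R_2)\tan\vartheta}.$$
Thus $a'=a+\Lambda\vartheta+O(\delta|\vartheta|)$, with $\Lambda=R_1/R_2+R_2/R_1\in[2,3]$.

Altogether (4.12) becomes $\tilde T(u-\delta_At)^2+\tilde N(u-\delta_Bt)^2$, where $\tilde T/T$ and $\tilde N/N$ are $1+O(\delta)$, and
$$\delta_A=\delta-(1+\delta)\nu+\Lambda\vartheta+O(\delta|\vartheta|),\qquad \delta_B=\zeta\delta+\Lambda\vartheta+O(\delta^2).$$

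For small $\bar\delta$, (4.11) and the range of $\vartheta$ give $\delta_B\ge w_0\delta/3$, $\ \delta_A\le5\delta$ and $\delta_A-\delta_B\ge\delta/2$. Consequently
$$w_0/15\le\kappa=\delta_B/\delta_A\le0.9,\qquad \tilde T\ge0.9,\qquad 0.9\le\tilde N\le1.2 .$$
Lemma 4.1 now yields
$$T^+\ge1-O(\delta)+0.06\,w_0\ge1,\qquad \frac1{400}\le\frac{\tilde T\tilde N}{100(\tilde T+\tilde N)}\le S^+\le\tilde N .$$
It also yields $\delta_A/2\le\delta^+\le\delta_A$, because $1-\delta^+/\delta_A\le\tilde N/(4\tilde T)$. The bounds on $\delta^+$ in (c) follow from the formula for $\delta_A$, and continuity follows from (4.7). □

### 4.3 Nonconvergence

**Theorem 4.4** *Apply Algorithm 2.1, damped or not, to problem (4.1) with the basis (4.2). Use either merit function and any admissible line search, and let $\epsilon$ be sufficiently small. There is an open set of pairs $(x_1,B_1)$, whose first components fill $X$, for which the following hold.*

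(a) *Powell's conditions hold with $M=3$, damping is never invoked, and the weights are eventually constant.*

(b) *$Z_{k+1}$ is the orthonormal null space basis at $x_{k+1}$ that is closest to $Z_k$ in the Frobenius norm.*

(c) *All the iterates lie in $X$. In particular $\|r_k\|\ge\epsilon$ and $\|c(x_k)\|\ge\epsilon$ for every $k$.*

**Proof:** Take $x_1\in X$, $\frac12<S_1<2$, $T_1>1$ and $0<\delta_1<\bar\delta$. Suppose that the first $k$ pairs are narrow. Lemma 4.3(c) gives $\delta_{j+1}\le\delta_j-\beta\delta_j^2$ for $j\le k$, and so
$$\sum_{j\le k}\delta_j^2\le\delta_1/\beta .$$

By Lemma 4.3(b), the values of $(\psi,c)$ at $x_{k+1}$ and at $x_1$ differ by $O(\delta_1)$. Hence $x_{k+1}\in X$ if $\delta_1$ is less than a fixed multiple of the distance from $(\psi,c)(x_1)$ to the boundary of the box that defines $X$. This is an open condition on $(x_1,B_1)$. By induction it makes every pair narrow.

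Part (a) now follows from Lemma 4.3(a) and the bound on the weights. Part (c) follows from $\|r\|=G_1(R_1^{-2}+R_2^{-2})^{1/2}$. Finally, $Z_{k+1}^TZ_k=\operatorname{diag}(a_j/\chi_j)$ is symmetric and positive definite, so $Q=I$ minimizes $\|Z_{k+1}Q-Z_k\|_F$ over orthogonal $Q$. This is (b). □

The two devices that Byrd and Nocedal (1991) add to the $\ell_1$ method do not help. For small $\bar\delta$ every $h_k$ is very long. The constraint violation is then large at $x_k+d_k$, with or without a second order correction, since that correction is orthogonal to $h_k$. Their tests (5.13), (5.26) and (5.32) all fail, so their Algorithm 5.1 and their watchdog algorithm with step (2a) reduce to backtracking.

The failure is also not caused by the solutions being nonisolated. The run evaluates $f$ only where $\psi>\epsilon/2$. Subtracting a smooth bump with a nondegenerate maximum at $(1,1)$ and small support makes that point the unique global minimizer, with the second order sufficiency conditions, and leaves the run unchanged.

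By letting the basis turn slowly we can control the decay of the curvature.

**Theorem 4.5** *Consider problem (4.1) with either merit function, any admissible line search and sufficiently small $\epsilon$. In each of the following cases there are initial data for which conclusions (a) and (c) of Theorem 4.4 hold and $\|Z_{k+1}-Z_k\|=O(\|x_{k+1}-x_k\|)$.*

(i) *The basis is a suitable smooth function of $x$ on a ball. The iterates remain in that ball and converge R-linearly to a point that is neither feasible nor stationary.*

(ii) *A positive nonincreasing sequence with $\sum\underline m_k<\infty$ is given, and the bases are chosen suitably. Then $y_k^Ts_k\ge\underline m_k\|s_k\|^2$ for all large $k$.*

**Proof:** In both cases we will have $|\vartheta_k|\le\delta_k$, so the bound on $Z_{k+1}-Z_k$ follows from Lemma 4.3(b). As in Theorem 4.4, all pairs are narrow provided that $\delta_k$ is nonincreasing and $\sum\delta_k^2$ has a bound that tends to zero with $\delta_1$.

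(i) On a small ball about $x_1$ let $Q(x)$ be the rotation through the angle $-\varkappa\arg z_2$, with $\varkappa>0$. By (4.6), $\vartheta=\varkappa\arctan(t/a_2)$. If $\varkappa$ is small, (4.8) and Lemma 4.2 give
$$-w_0\delta/6\le\vartheta\le-\beta'\delta$$
for some $\beta'>0$. Hence $\delta_{k+1}\le(1-\beta')\delta_k$. By Lemma 4.3(b) the steps are bounded by a geometric sequence whose sum is $O(\delta_1)$.

(ii) Let $\underline\delta_k=\min\{\delta_1,(3\underline m_k)^{1/2}\}$. We maintain $\delta_k\ge\underline\delta_k$ as follows. If $\vartheta_k=0$ gives $\delta_{k+1}\ge\underline\delta_{k+1}$, we use it. Otherwise Lemma 4.3(c) and the intermediate value theorem provide $\vartheta_k\in(0,\delta_k]$ with $\delta_{k+1}=\underline\delta_{k+1}$.

In both cases $\delta_{k+1}\le\delta_k$, and in the first case $\delta_{k+1}^2\le(\delta_k-\delta_{k+1})/\beta$. Thus
$$\sum_k\delta_k^2\le\delta_1^2+\delta_1/\beta+\sum_k\min\{\delta_1^2,3\underline m_k\}.$$
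The right side tends to zero with $\delta_1$, by dominated convergence. By Lemma 4.3(a), $m_k\ge\underline\delta_k^2/3$, and this equals $\underline m_k$ for large $k$. □

Part (i) satisfies Assumptions 3.1 of Byrd and Nocedal (1991), including the convexity of the domain, with the one exception of the uniform bound (1.3). The runs in part (ii) satisfy our Assumptions 3.1. They show that the divergence of $\sum\underline m_k$ in Corollary 3.2 is necessary as well as sufficient.

### 4.4 A Convex Lagrangian

In problem (4.1) the reduced Hessian is positive semidefinite, but the Lagrangian is not convex. Convexity of the Lagrangian does not restore convergence for arbitrary bases either. Consider, with $x=(x^{(1)},x^{(2)},z)\in\mathbf R^3$,

$$\min\ z+z^4\quad\text{subject to}\quad \tfrac12\big((x^{(1)})^2+(x^{(2)})^2-1\big)=0 . \tag{4.13}$$

Here $\lambda(x)=0$, so $L(\cdot,\lambda_k)=f$ is convex. The natural basis consists of the direction of the $z$-axis and the unit tangent to the circle, and we let $(u,t)$ be the coordinates in this basis.

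**Theorem 4.6** *Let $\varkappa>0$. Apply the undamped Algorithm 2.1 to (4.13), with any steplengths in $(0,1]$ that do not increase the $\ell_1$ function. There are a feasible $x_1$ and a matrix $B_1$ for which the bases can be chosen, during the run, so that Powell's conditions hold and $\|r_k\|\ge1$ for all $k$. Relative to the natural basis, the basis turns through an angle of at most $\varkappa\|x_{k+1}-x_k\|$ at step $k$.*

**Proof:** The weight is a constant $\mu$, and we may assume that $\varkappa$ is small. Start at a feasible point of small height $z_1>0$, with a matrix (4.4) for which $T=2$. We show that the conditions
$$0<z\le z_1,\qquad \delta^2=\varkappa z,\qquad 0<S\le1,\qquad T\ge1$$
can be maintained. While they hold, $1\le f'(z)\le2$, and the monotonicity of $\varphi$ gives $0\le c\le f(x_1)/\mu\le1$.

The step is given by (4.5) with $G_1=f'(z)$, so $\alpha\le|u|$. By the convexity of $f$, a step that does not increase $\varphi$ satisfies
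$$\tfrac12\mu t^2\le2|u|+\mu\alpha c\le(2+\mu)\delta|t| .$$
Hence $\varrho\equiv|u|/z\le(2+4/\mu)\varkappa$ is small, and the new height $(1-\varrho)z$ is positive. The update replaces $S$ by the mean value $N\in(0,12z^2]$ of $f''$ over the step. Also $y^Ts=Nu^2>0$ and $\|y\|^2/y^Ts=N$.

Now rotate through $\vartheta\in[-\varrho\delta,0]$, and note that $\varrho\delta=\varkappa|t|$. The coefficients $T$ and $N$ are multiplied by $1+O(\varrho\delta^2)=1+O(|u|)$. Lemma 4.1 applies with
$$\delta_A=\tan(\arctan\delta+\vartheta)\le\delta+\vartheta,\qquad \delta_B=\tan\vartheta,\qquad -2\varrho\le\kappa\le0 .$$
It gives
$$\delta^+=\delta_A(1+O(z^2\varrho)),\qquad T^+=T(1+O(|u|)),\qquad 0<S^+\le2N\le1,$$
with absolute constants.

We have $\delta^+=\delta$ at $\vartheta=0$, and $\delta^+\le\delta\sqrt{1-\varrho}$ at $\vartheta=-\varrho\delta$ if $z_1$ is small. Some $\vartheta$ in the interval therefore gives $(\delta^+)^2=\varkappa z^+$. The sum of all the $|u|$ is at most $z_1$, so $T$ stays above 1. Thus $z>0$ throughout, and $\|r_k\|=f'(z_k)\ge1$. □

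## 5. Stable Failure of the Damped Update

The problems of Section 4 have a rotational symmetry. We now show that the damped method can fail without any symmetry or degeneracy.

### 5.1 A General Result on the Sphere

Let $c(x)=\frac12(\|x\|^2-1)$, and let $Z_k=Z(x_k)$, where $Z$ is a continuously differentiable basis function on an open set $U\subset\mathbf R^n\setminus\{0\}$. The procedure of Coleman and Sorensen (1984) is locally of this type. For a function $F$, the reduced gradient and reduced Hessian are

$$\tilde r(x)=Z(x)^T\nabla F(x),\qquad G(x)=Z(x)^T\nabla^2F(x)Z(x)-\frac{x^T\nabla F(x)}{\|x\|^2}I .$$

**Assumptions 5.1** The function $F$ has continuous and bounded second derivatives on $\mathbf R^n$, and $B$ is symmetric positive definite. There are a unit vector $e$ and an arc $\xi:[0,\bar t\,]\to U$ on the unit sphere, with $\xi'=Z(\xi)e$, such that:

(1) $Be$ is a positive multiple of $-\tilde r(\xi(0))$.

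(2) $\tilde r\ne0$ and $e^TGe<0$ at every point of the arc.

(3) $e^T\tilde r(\xi(\bar t\,))>0$.

Thus $F$ first decreases and later increases along the arc, although the reduced Hessian is negative in the direction of the arc. This is possible when the arc is not a geodesic. We will show that damping freezes the reduced search direction near $e$, so that the iterates follow the arc and cannot reach its end.

We measure perturbations of $F$ by
$$\operatorname{dist}(\tilde F,F)=\|\nabla\tilde F(0)-\nabla F(0)\|+\sup_x\|\nabla^2\tilde F(x)-\nabla^2F(x)\|,$$
and we take $f=\varepsilon\tilde F$ with $\varepsilon>0$. Let $K_0$ bound $\|\nabla\tilde F(x)\|$ for $\|x\|\le2$ and $\operatorname{dist}(\tilde F,F)\le1$. Put

$$K_1=2+2K_0\bar t/\mu_0,\qquad B_\infty=B-\frac{Bee^TB}{e^TBe},\qquad \sigma_k=\|s_k\|,\qquad e_k=\frac{s_k}{\sigma_k}.$$

The numbers $q_k$ and $b_k$ are those of (3.1).

**Lemma 5.1** *Under Assumptions 5.1 there are $\delta_0,K>0$ with the following property. Suppose that $0\le c_k\le K_1\varepsilon$, that $x_k$ is within $\delta_0$ of the arc, and that*
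$$\varepsilon,\quad \operatorname{dist}(\tilde F,F),\quad \|e_k-e\|,\quad \|B_k-B_\infty\|,\quad b_k$$
*are all at most $\delta_0$. Then a damped iteration, with any $\alpha_k\in(0,1]$ that does not increase the $\ell_1$ function, satisfies*

$$\sigma_k\le K(\varepsilon+b_k),\qquad\|x_{k+1}-x_k-\sigma_kZ_ke_k\|\le Kb_k\sigma_k, \tag{5.1}$$

$$0<c_{k+1}\le c_k+2K_0\varepsilon\sigma_k/\mu_0, \tag{5.2}$$

$$\|B_{k+1}-B_k\|+\|e_{k+1}-e_k\|\le Kb_k,\qquad b_{k+1}\le b_k/4 . \tag{5.3}$$

**Proof:** The implied constants below do not depend on $\varepsilon$, $k$ or $\delta_0$, once $\delta_0$ is small. Let
$$n_k=-r_k/\|r_k\|,\qquad C_k=n_k^Te_k>0,\qquad \beta_k=\|B_ke_k\| .$$
Then $B_ke_k=\beta_kn_k$, $\ q_k=\beta_kC_k$ and $\beta_k=b_kC_k$.

We first bound the step. By Assumption 5.1(2), $\|r_k\|/\varepsilon$ is bounded above and away from zero. Since $\alpha_k\|r_k\|=\sigma_k\beta_k$,

$$\alpha_k\|v_k\|\le\alpha_kc_k=O(\sigma_kb_kC_k). \tag{5.4}$$

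This proves the second part of (5.1), and shows that $\|x_{k+1}-x_k\|\le2\sigma_k$. The constraint is quadratic, so

$$c_{k+1}=(1-\alpha_k)c_k+\tfrac12\alpha_k^2\|d_k\|^2>0 . \tag{5.5}$$

For small $\delta_0$ we have $\|\nabla^2f\|\le\mu_0/2$ everywhere. As $\varphi$ does not increase,
$$\tfrac14\mu_k\alpha_k^2\|d_k\|^2\le\|r_k\|\sigma_kC_k+(\mu_k+\varepsilon K_0)\alpha_kc_k .$$
Using (5.4) and $\sigma_k\le\alpha_k\|d_k\|$, we get

$$\sigma_k=O\big((\varepsilon+b_k)C_k\big), \tag{5.6}$$

which completes (5.1). The inequality $\mu_k(c_{k+1}-c_k)\le f_k-f_{k+1}$ now gives (5.2).

Next we consider the update. By Assumption 5.1(2) and continuity, $\|y_k\|=O(\varepsilon\sigma_k)$ and $y_k^Te_k\le-m_0\varepsilon\sigma_k$ for a constant $m_0>0$. Damping is therefore invoked, and $\theta_k\le q_k/(m_0\varepsilon)$. The vector $u=\hat y_k/\sigma_k$ satisfies
$$\|u\|\le\beta_k+O(q_k)=O(\beta_k),\qquad u^Te_k=q_k/5,\qquad B_{k+1}e_k=u .$$
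It follows that $\|B_{k+1}-B_k\|\le(\beta_k^2+5\|u\|^2)/q_k=O(b_k)$.

It remains to find the new direction. The matrix $B_\infty$ is positive definite on $e^\perp$, so the compression of $B_{k+1}$ to $e_k^\perp$ has a bounded inverse. Let $W$ be this inverse, extended by $We_k=0$, and define
$$\beta'=\frac{q_k/5-u^TWu}{e_k^Tn_{k+1}-u^TWn_{k+1}},\qquad z=W(\beta'n_{k+1}-u).$$
The numerator is a Schur complement of the positive definite matrix $B_{k+1}$, so it lies in $(0,q_k/5]$. Since $\|n_{k+1}-n_k\|=O(\sigma_k)$, (5.6) shows that the denominator is $C_k(1+O(\delta_0))\ge0.9\,C_k$. Hence
$$0<\beta'\le\beta_k/4.5,\qquad \|z\|=O(b_kC_k).$$

Taking components along $e_k$ and $e_k^\perp$, one checks that $B_{k+1}(e_k+z)=\beta'n_{k+1}$. So $e_{k+1}$ is the unit vector along $e_k+z$, and $\|e_{k+1}-e_k\|=O(b_k)$. Finally,
$$b_{k+1}=\frac{\beta'}{n_{k+1}^T(e_k+z)}\le\frac{\beta_k/4.5}{0.9\,C_k}\le\frac{b_k}4 .$$
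□

**Theorem 5.2** *Let Assumptions 5.1 hold. There is $\varepsilon_0>0$ with the following property. Let $f=\varepsilon\tilde F$, and suppose that*
$$0<\varepsilon<\varepsilon_0,\quad\operatorname{dist}(\tilde F,F)<\varepsilon_0,\quad\|B_1-B\|<\varepsilon_0,\quad\|x_1-\xi(0)\|<\varepsilon_0,\quad0\le c(x_1)\le\varepsilon .$$
*Then the damped Algorithm 2.1, with any steplengths in $(0,1]$ that do not increase the $\ell_1$ function, converges to a point at which neither the constraint nor the reduced gradient vanishes.*

**Proof:** Let $\delta>0$ be much smaller than $\delta_0$. We first show that the hypotheses of Lemma 5.1 are reached after a fixed number of iterations. Put
$$B^{(k)}=B_\infty+5^{1-k}\frac{Bee^TB}{e^TBe},$$
so that $B^{(1)}=B$ and $B^{(k)}e=5^{1-k}Be$. We claim that for each fixed $k$, as $\varepsilon_0\to0$,
$$x_k\to\xi(0),\qquad B_k\to B^{(k)},\qquad 0\le c_k\le\varepsilon+O(\varepsilon^2),$$
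uniformly in the data and the steplengths.

Suppose this holds for some $k$. Then $e_k\to e$ by Assumption 5.1(1), and $\|d_k\|=O(\varepsilon)$. With (5.5), this gives the claims for $x_{k+1}$ and $c_{k+1}$. Moreover $y_k/\sigma_k=O(\varepsilon)$, so damping is invoked and $\hat y_k/\sigma_k\to B^{(k)}e/5$. By (2.4), $B_{k+1}\to B^{(k+1)}$, which proves the claim.

The limit of $b_k$ is $5^{1-k}\|Be\|^2/e^TBe$. We can therefore choose first an index $k_0$, and then $\varepsilon_0\le\delta$, so that $c_{k_0}\le2\varepsilon$ and
$$\|x_{k_0}-\xi(0)\|,\quad\|e_{k_0}-e\|,\quad\|B_{k_0}-B_\infty\|,\quad b_{k_0}$$
are all at most $\delta$.

For $k\ge k_0$ let $t_k=\sum_{j=k_0}^{k-1}\sigma_j$. Suppose that $t_k<\bar t$ and that Lemma 5.1 applies at iterations $k_0,\dots,k$. By (5.3) the $b_j$ decrease geometrically. Hence $\|e_j-e\|$ and $\|B_j-B_\infty\|$ are $O(\delta)$ for $j\le k+1$, and $\sigma_j=O(\delta)$ for $j\le k$, with constants independent of $k$ and $\delta$.

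By (5.1) the iterates are a perturbed Euler approximation of $\xi$. For $k_0\le j<k$,
$$\|x_{j+1}-\xi(t_{j+1})\|\le(1+O(\sigma_j))\|x_j-\xi(t_j)\|+O(\delta\sigma_j).$$
The $\sigma_j$ involved add up to less than $\bar t$, so $\|x_k-\xi(t_k)\|=O(\delta)$. Therefore also $\|x_{k+1}-\xi(t_k)\|=O(\delta)$.

If $t_{k+1}\ge\bar t$, then $x_{k+1}$ is within $O(\delta)$ of $\xi(\bar t\,)$. For small $\delta$, Assumption 5.1(3) then gives $e_{k+1}^Tr_{k+1}>0$. This is impossible, because $e_{k+1}$ is a positive multiple of $-B_{k+1}^{-1}r_{k+1}$. So $t_{k+1}<\bar t$. By (5.2), $c_{k+1}\le K_1\varepsilon$, and Lemma 5.1 applies at iteration $k+1$.

By induction $\sum_{k\ge k_0}\sigma_k\le\bar t$. The iterates therefore converge to a point within $O(\delta)$ of the arc, where the reduced gradient is nonzero. Finally, $\alpha_k=\sigma_k\beta_k/\|r_k\|$ is summable, so by (5.5) the limit of $c_k$ is positive. □

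With an admissible line search we can locate the limit. Since $\alpha_k\to0$ and $\|h_k\|\to\infty$, (2.6) and (2.7) bound $\sigma_k/C_k$ away from zero. Hence $C_k\to0$, and the limit lies near a point of the arc at which $(F\circ\xi)'=0$.

### 5.2 Two Consequences

For $x\in\mathbf R^3$ with positive first component, the usual Householder QR factorization of $A(x)=x$ uses the reflection along $x/\|x\|+(1,0,0)^T$. Its last two columns form $Z(x)$.

**Corollary 5.3** *With the Householder basis, Assumptions 5.1 hold for*
$$F(x)=(a^Tx-2)\big(b^Tx+\tfrac13\big),\qquad a=(-1,2,0)^T,\quad b=(1,2,2)^T,$$
*with $B=I$ and $\xi(0)=\frac13(1,2,-2)^T$.*

**Proof:** Take $e=(0,1)^T$. On the unit sphere,
$$V(x)\equiv Z(x)e=(0,0,1)^T-\frac{x^{(3)}}{1+x^{(1)}}\big(x+(1,0,0)^T\big).$$
Thus $a^TV=0$ on the circle $a^Tx=1$. This circle contains $\xi(0)$, so $\xi$ runs along it. On the circle,
$$F=-b^Tx-\tfrac13,\qquad\nabla F=\big(b^Tx+\tfrac13\big)a-b,\qquad x^T\nabla F=\tfrac13,\qquad V^T\nabla^2F\,V=0 .$$
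Therefore $e^TGe=-\frac13$.

At $\xi(0)$ we have $V=\frac13(2,1,2)^T$, and the projected gradient is $\nabla F-\frac13\xi(0)=-\frac83V$. This is condition (1).

From there $F$ has negative slope along $\xi$ until it reaches its minimum on the circle, at $b/3$. The first component is at least $\frac13$ on the way. At $b/3$ the gradient $\frac{10}3a-b$ is not parallel to $b$, so $\tilde r\ne0$. Ending the arc slightly beyond $b/3$ gives (2) and (3). □

So for small $\varepsilon$, the damped method with backtracking, applied to $\varepsilon F$ from $B_1=I$ and the feasible point $\frac13(1,2,-2)^T$, converges to a nonstationary point near $\frac13(1,2,2)^T$.

Byrd and Schnabel (1986) found a topological obstruction to choosing $Z(x)$ continuously everywhere. The next result gives a local obstruction, due to curvature, to choosing it safely.

**Corollary 5.4** *Let $Z$ be any twice continuously differentiable orthonormal basis function on an open subset of $\mathbf R^3\setminus\{0\}$ that meets the unit sphere. Then Assumptions 5.1 hold for some linear function $F$ and some matrix $B$.*

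**Proof:** Suppose that the integral curves of both columns of $Z$ on the sphere were all geodesics. The connection form of this frame would then vanish, and so would the Gauss curvature, which equals 1.

So for some coordinate vector $e$, a curve with $\xi'=Z(\xi)e$ has a point $\bar x$ at which $\xi''=-\bar x+\kappa\nu$. Here $\kappa>0$, and $\nu$ is a unit vector orthogonal to $\bar x$ and $\xi'$. Let $F(x)=(\nu+\frac12\kappa\bar x)^Tx$. At $\bar x$,
$$\|\tilde r\|=1,\qquad G=-\tfrac12\kappa I,\qquad (F\circ\xi)'=0,\qquad (F\circ\xi)''=\tfrac12\kappa>0 .$$
A short arc through $\bar x$ therefore satisfies (2) and (3). At its initial point $e^T\tilde r<0$, so there is a positive definite $B$ with $Be=-\tilde r$. □

## 6. Summary and Conclusions.

We have examined whether the uniform curvature condition (1.3) can be removed from the global theory of reduced Hessian BFGS methods. With nonlinear constraints it cannot. Powell's conditions allow failure from an open set of initial data, for both merit functions and for backtracking, Wolfe and exact line searches, even when the basis changes as little as possible. The condition can, however, be weakened considerably. Under Assumptions 3.1 and Powell's conditions, a nonincreasing lower bound on the curvature guarantees $\liminf(\|r_k\|+\|c_k\|)=0$ for all orthonormal bases exactly when its sum diverges.

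Damping is no substitute for such a bound. It is inactive in Theorem 4.4, and in Section 5 it is the cause of the failure. In the theory of Byrd and Nocedal the choice of null space basis affects only the rate of convergence. Section 5 shows that without (1.3) the turning of the basis can destroy convergence itself.

The examples have limits. Theorem 4.4 uses ill-conditioned initial matrices, and we prove stability with respect to the initial data only. The bases in Theorems 4.5(ii) and 4.6 are chosen during the run. Theorem 5.2 needs an objective that is small relative to the penalty weight. All the results concern exact arithmetic and methods that never reset the matrix. We have not determined whether Powell's conditions suffice for SQP methods that approximate the full Hessian.
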